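# The price of concentration in attribute-efficient learning with statistical queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio showed that smooth boosting learns decision lists and linear threshold functions from few examples when the distribution of the $k$ relevant variables has $L_2$-norm at most $\tau$ times that of the uniform distribution. We ask how far their bounds can be improved, and we prove matching upper and lower bounds in two regimes of the statistical query model.

For linear threshold functions, suppose that $k$ exceeds a quasi-polynomial in $\tau/\epsilon$ and that there are $n\ge k^{10}$ variables. With polynomially many queries, the optimal effective sample size for error $\epsilon$ is $\Theta(k\tau^4/\epsilon^5)$ when $\tau\ge2$. It is $\Theta(k/\epsilon^3)$ when the relevant variables are exactly uniform. For decision lists, with $\tau\ge 2$ and $\epsilon$ fixed and $o(n^2)$ queries, it is $\Theta((\tau/\epsilon)^{2\log_2\varphi}/\epsilon)$, where $\varphi$ is the golden ratio. A variant of Winnow attains these bounds from random examples with an extra factor of $\log n$.

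## 1 Introduction

A *decision list* over $\{-1,1\}^n$ tests literals $\ell_1,\dots,\ell_k$ in order. It outputs a bit $b_i$ at the first true literal $\ell_i$, and a default bit $b_{k+1}$ if none is true. Each such list is a *linear threshold function* $\mathrm{sgn}(w\cdot x-\theta)$ with at most $k$ relevant variables. These functions have VC dimension $O(k\log n)$, so with unlimited computation $O(k\log n/\epsilon)$ examples suffice to learn them to error $\epsilon$ [11]. For efficient algorithms such as Winnow [16], the known attribute-efficient bounds grow much faster with $k$.

Long and Servedio [17] made progress by restricting the distribution $\mathcal D$ of the examples. Let $\mathcal D^{rel}$ be its marginal on the relevant variables, and let $\mathcal U$ be uniform on those variables. They assume

$$\|\mathcal D^{rel}\|_2\le\tau\|\mathcal U\|_2, \tag{1}$$

and assume nothing about the irrelevant variables. Their sample bounds are $\mathrm{poly}(\log n,\tau,1/\epsilon)$ for decision lists and $\mathrm{poly}(k,\log n,2^{\tilde O((\tau/\epsilon)^2)})$ for linear threshold functions. The information-theoretic bound does not involve $\tau$ at all, so it is natural to ask how much of this dependence is necessary.

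**The approach and results.** An *instance* is a pair $(f,\mathcal D)$ satisfying (1). An algorithm *learns* a class if, given $k,\tau,\epsilon$, it outputs on every instance from the class a hypothesis of error at most $\epsilon$ with probability at least $2/3$. The hypothesis may have any form. Throughout, $1\le\tau\le2^{n/2}$ and $2^{-n}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. Implied constants are absolute unless we say otherwise.

Our lower bounds concern statistical query (SQ) algorithms with the oracle $\mathrm{VSTAT}(M)$ of [9]. This oracle estimates expectations about as well as $M$ examples would, and we call $M$ the *effective sample size*. All the bounds are governed by

$$\lambda:=\frac{\tau^2-1+\epsilon}{\epsilon^2}\ \ge\ \frac1\epsilon .$$

Roughly, $1/\lambda$ is the smallest uniform measure of a set to which (1) allows probability $\epsilon$. Let $\varphi=(1+\sqrt5)/2$ and $\beta=\log_2\varphi=0.694\ldots$

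**Theorem 1** *(a) Decision lists can be learned in polynomial time from $O(\lambda^\beta\log n/\epsilon)$ examples. They can also be learned with $O(n\lambda^\beta/\epsilon)$ queries to $\mathrm{VSTAT}(O(\lambda^\beta/\epsilon))$.*

*(b) Fix $\tau$ and $\epsilon$. Any SQ algorithm that learns decision lists with $o(n^2)$ queries to $\mathrm{VSTAT}(M)$ has $M=\Omega(\lambda^\beta/\epsilon)$ for all large $n$.*

Our main result allows far more queries.

**Theorem 2** *There is an absolute constant $C$ such that the following hold for linear threshold functions with at most $k$ relevant variables.*

*(a) Let $K=k\lambda^2+2^{C\log^2\lambda}$. The class can be learned in $\mathrm{poly}(n,K)$ time from $O(K\log n/\epsilon)$ examples. It can also be learned with $O(nK/\epsilon)$ queries to $\mathrm{VSTAT}(O(K/\epsilon))$.*

*(b) Let $n\ge k^{10}$ and let $j$ be an integer with $1\le j\le k/C$. Any SQ algorithm that learns the class with at most $n^j$ queries to $\mathrm{VSTAT}(M)$ has*

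$$M=\Omega\left(\frac1\epsilon\min\left\{\frac{k\lambda^2}{j},\ \frac{k^2}{j^2}\right\}\right).$$

*This holds even if the target is a majority of variables.*

A batch of $q$ queries to $\mathrm{VSTAT}(M)$ can be answered from $O(M\log q)$ examples. By this measure, the two halves of Theorem 2 agree in every parameter.

**Corollary 3** *Suppose $k\ge2^{C\log^2\lambda}$ and $n\ge k^{10}$. Among SQ algorithms that learn this class with a query budget $n\le q\le n^{k/\lambda^2}$, the least possible value of $M\log q$ is $\Theta(k\lambda^2\log n/\epsilon)$.*

The optimal orders of $M$ are therefore as follows.

| | $\tau=1$ | $\tau\ge2$ |
|---|---|---|
| Decision lists, $o(n^2)$ queries | $1/\epsilon^{1.694\ldots}$ | $\tau^{1.388\ldots}/\epsilon^{2.388\ldots}$ |
| Threshold functions, polynomially many queries, $k$ and $n$ as in Corollary 3 | $k/\epsilon^3$ | $k\tau^4/\epsilon^5$ |

The case $\tau=1$ isolates the effect of the irrelevant variables. If all $n$ variables are uniform, a majority can be identified exactly from $O(k\log n)$ examples by estimating correlations. If only the relevant ones are uniform, the cost in Corollary 3 is larger by a factor of $1/\epsilon^3$.

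The superpolynomial term in Theorem 2(a) is additive. Some such term is needed when the number of queries is subquadratic, as it is for boosting with literals.

**Theorem 4** *Fix $\tau$, $\epsilon$ and $k\ge\log_2\lambda$. Any SQ algorithm that learns linear threshold functions with at most $k$ relevant variables using $o(n^2)$ queries to $\mathrm{VSTAT}(M)$ has $M\ge\lambda^{\Omega(\log\log\lambda)}$ for all large $n$.*

All three lower bounds use one construction. We split the relevant marginal into a hard part of mass $8\epsilon$ and a remainder that restores (1). On the remainder, each relevant variable has many irrelevant copies, so those examples say nothing about which variables matter.

**Relation to Previous Work.** The best published quantitative improvement of [17] that we know of follows from De, Diakonikolas, Feldman and Servedio [5, Theorem 7]. Under a distribution of density at most $\kappa$ relative to uniform, their result gives a literal or constant with advantage $k^{-1/2}2^{-O(\log^3\kappa)}$ for any threshold function. In the resulting sample bound, a quasi-polynomial factor multiplies $k$. Theorem 2 makes the coefficient of $k$ polynomial and determines it. Håstad's function [12] is known to limit arguments based on low weights or Chow parameters (see [5]). Theorem 4 uses it against arbitrary queries and hypotheses.

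Feldman [8] posed the SQ complexity of sparse halfspaces as an open problem. The lower bound of [10] for sparse halfspaces concerns agnostic learning with correlational queries, and that of [6] for margin halfspaces requires label noise. Our examples are noise-free. Closest to Theorem 2(b) are the $k$ versus $k^2$ gaps for sparse linear regression in [2, 13]. These plant a sparse direction of small variance, and our hard distribution for majority is a Boolean relative of theirs.

For decision lists, Winnow needs $2^{O(k)}\log n$ examples, and [14, 22] trade examples against time. Fibonacci weights for alternating lists are classical [19]. Theorem 1 shows that their growth rate is the exact exponent for subquadratic SQ learning.

## 2 Statistical queries and smooth boosting

A *query* is a function $Q(x,y)\in[0,1]$. If $a=\mathbf E_{\mathcal D}[Q(x,f(x))]$, then $\mathrm{VSTAT}(M)$ may return any $v$ with

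$$|v-a|\le\max\left\{1/M,\ \sqrt{a(1-a)/M}\right\}.$$

After negative answers are replaced by $0$, this implies

$$|\sqrt v-\sqrt a|\le1/\sqrt M. \tag{2}$$

Our weak hypotheses may abstain, as in [4, 21]. A *rule* $r=(\ell,b)$ consists of a bit $b$ and a condition $\ell$, which is a literal or the constant "true". It outputs $b$ if $\ell$ holds and $0$ otherwise. Let $m$ be a finite nonnegative measure on the cube, with total mass $|m|$. Write $R_r$ and $W_r$ for the masses of the sets where $rf=1$ and $rf=-1$, and put

$$\mathrm{gap}(m)=\max_r\left(\sqrt{R_r}-\sqrt{W_r}\right)\ge0 .$$

For $K\ge1$, call an instance *$K$-tame* if there is a function $\psi\ge0$ with $\mathbf E_{\mathcal D}[\psi]\le\epsilon/6$ such that

$$|m|\le K\,\mathrm{gap}(m)^2+\int\psi\,dm\qquad\text{for every } m. \tag{3}$$

The first algorithm below uses the weights of MadaBoost [7]. The second is a form of Winnow with the second-order analysis of [3] and several learning rates, as in [15].

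**Lemma 1** *Given $K$, the $K$-tame instances can be learned (i) with $O(nK/\epsilon)$ queries to $\mathrm{VSTAT}(192K/\epsilon)$, and (ii) from $T=O\big((K/\epsilon)\log(n\log(K/\epsilon))\big)$ examples with $O(nT\log T)$ arithmetic operations.*

**Proof:** (i) Let $\gamma=\sqrt{\epsilon/(3K)}$, so the error in (2) is at most $\gamma/8$. Let $\omega(t)=\min\{1,e^{-t}\}$ and $\Phi(t)=\int_t^\infty\omega$. We maintain a linear combination $F$ of rules, initially zero, and set $m(x)=\mathcal D(x)\,\omega(f(x)F(x))$. Then $m\le\mathcal D$, and $\mathrm{sgn}(F)$ has error at most $|m|$.

In each round we query $|m|$ and stop if the answer is at most $3\epsilon/4$. By (2), stopping implies $|m|\le\epsilon$, and continuing implies $|m|\ge\epsilon/2$. In the second case (3) gives $\mathrm{gap}(m)\ge\gamma$.

We then obtain estimates $\hat R_r,\hat W_r$ for all rules and choose $r$ to maximize $\hat R_r^{1/2}-\hat W_r^{1/2}$. Put $A=\hat R_r^{1/2}-\gamma/8$ and $B=\hat W_r^{1/2}+\gamma/8$. Then $A-B\ge\gamma/2$, $R_r\ge A^2$ and $W_r\le B^2$. Add $\ln(A/B)\,r$ to $F$. For $s\ge0$ we have $\omega(t+s)\ge e^{-s}\omega(t)$ and $\omega(t-s)\le e^s\omega(t)$. So $\mathbf E_{\mathcal D}[\Phi(fF)]$ falls by at least

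$$R_r(1-B/A)-W_r(A/B-1)\ge(A-B)^2\ge\gamma^2/4 .$$

This potential starts at $1$ and stays positive, so there are at most $12K/\epsilon$ updates.

(ii) For each rule $r$ and each $\eta\in\{2^{-1},\dots,2^{-\lceil\log_2 2T\rceil}\}$, keep a weight $u_{r,\eta}$, initially $1$. There are $N_0=O(n\log T)$ weights. On an example $x$, predict the sign of $\sum\eta\,u_{r,\eta}\,r(x)$. After a mistake, multiply each $u_{r,\eta}$ by $1+\eta f(x)r(x)$. This does not increase the total weight, so no weight ever exceeds $N_0$.

Let $m$ be the counting measure of the mistakes, and consider a rule with $R>W$. Some available $\eta$ lies in $(\eta^*/2,\eta^*]$, where $\eta^*=(R-W)/(2(R+W))$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,

$$\ln N_0\ge\eta(R-W)-\eta^2(R+W)\ge\frac{(R-W)^2}{8(R+W)}\ge\frac{(\sqrt R-\sqrt W)^2}{8}.$$

By (3), the expected number of mistakes is at most $8K\ln N_0+T\epsilon/6$. This is at most $T\epsilon/3$ for a $T$ of the stated order. Output the hypothesis used in a uniformly random trial. Its expected error is at most $\epsilon/3$, and Markov's inequality finishes the proof. ∎

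## 3 The $L_2$-norm and hidden distributions

Condition (1) says that the density of $\mathcal D^{rel}$ has variance at most $\tau^2-1$ under $\mathcal U$. We have $\tau^2-1\le\lambda\epsilon^2$, so Cauchy–Schwarz gives $\mathbf E_{\mathcal D}[\xi]\le\mathbf E_{\mathcal U}[\xi]+\epsilon\sqrt{\lambda\mathbf E_{\mathcal U}[\xi^2]}$ for any function $\xi$ of the relevant variables. In particular:

**Lemma 2** *If $\xi$ depends only on the relevant variables, and $\mathbf E_{\mathcal U}[\xi]$ and $\mathbf E_{\mathcal U}[\xi^2]$ are at most $1/(200\lambda)$, then $\mathbf E_{\mathcal D}[\xi]\le\epsilon/12$.*

The next lemma is a converse. Call a distribution $\mu$ on $\{-1,1\}^k$ *admissible* if $\mu\le(\lambda/64)\,\mathcal U$ pointwise. From now on $p=8\epsilon$.

**Lemma 3** *For every admissible $\mu$ there is a distribution $\mu'$ with $\|p\mu+(1-p)\mu'\|_2\le\tau\|\mathcal U\|_2$.*

**Proof:** Let $v=\tau^2-1$ and $\alpha=p^2/(v+p)$. Then $\alpha\le p<1$ and $\alpha\le64/\lambda$, so $\mu'=(\mathcal U-\alpha\mu)/(1-\alpha)$ is a distribution. The density $g$ of $\mu$ is at most $1/\alpha$, so its variance is at most $1/\alpha-1$. The mixture has density $1+\frac{p-\alpha}{1-\alpha}(g-1)$, whose variance is at most

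$$\frac{(p-\alpha)^2}{\alpha(1-\alpha)}=\frac{v^2}{v+p-p^2}\le v.\qquad∎$$

Let $f_0:\{-1,1\}^k\to\{-1,1\}$ be *balanced* under $\mu$, meaning $\mathbf E_\mu[f_0]=0$. Write $\mu^y$ for $\mu$ conditioned on $f_0=y$. Let $\nu=\nu_1\times\dots\times\nu_k$ be a product distribution of full support. For $I\subseteq[k]$, with subscripts denoting marginals, define

$$\chi_I=\frac12\sum_{y=\pm1}\mathbf E_{\nu_I}\left[\left(\frac{\mu^y_I}{\nu_I}-1\right)^2\right].$$

By Jensen's inequality, $\chi_I\le\chi_{[k]}$. The counting step in the next proof is the average-correlation argument of [9].

**Lemma 4** *Let $\mu$ be admissible, let $f_0$ be balanced under $\mu$, and suppose $\chi_I\le\kappa$ whenever $|I|\le s$, where $0<\kappa\le1/32$. Let $N=\lfloor n/k\rfloor$. Suppose an SQ algorithm learns all instances whose target is $f_0$ applied to $k$ of the variables, using $q$ queries to $\mathrm{VSTAT}(M)$ with $M\le1/(32\epsilon\kappa)$. Then*

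$$q+1\ge\frac{2\kappa}{3\chi_{[k]}}\left(\frac Nk\right)^{s+1}.$$

**Proof:** An answer that is legal for some $M$ is legal for all smaller $M$. So we may take $M=1/(4p\kappa)$, which is at least $1/\epsilon$. Index $kN$ variables as $x_{i,t}$ with $i\in[k]$ and $t\in[N]$, and fix the others to $1$. For $c\in[N]^k$ write $x_c=(x_{1,c_1},\dots,x_{k,c_k})$. We define three distributions on labeled examples.

- Under $\mathcal E$, draw $z$ from the $\mu'$ of Lemma 3. Set $x_{i,t}=z_i$ for all $i,t$, and set $y=f_0(z)$.
- Under $\mathcal H$, the label $y$ is uniform and $x_{i,t}\sim\nu_i$, all independently.
- $\mathcal H_c$ is the same as $\mathcal H$, except that $x_c$ is drawn from $\mu^y$.

Put $\mathcal P_c=p\mathcal H_c+(1-p)\mathcal E$ and $\mathcal P=p\mathcal H+(1-p)\mathcal E$. Under $\mathcal P_c$ we always have $y=f_0(x_c)$, and $x_c$ has law $p\mu+(1-p)\mu'$. Hence $\mathcal P_c$ is an instance. (If $f_0$ ignores some inputs, marginalizing them cannot increase the ratio of norms.)

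The density of $\mathcal H_c$ relative to $\mathcal H$ is $G_c=\mu^y(x_c)/\nu(x_c)$. Let $I(c,c')=\{i:c_i=c_i'\}$. Conditioning on $y$ and on the shared variables gives

$$\mathbf E_{\mathcal H}[(G_c-1)(G_{c'}-1)]=\chi_{I(c,c')}. \tag{4}$$

Fix a query $Q$, with mean $a$ under $\mathcal P$ and mean $a_c$ under $\mathcal P_c$. Then $a_c-a=p\,\mathbf E_{\mathcal H}[(Q-a)(G_c-1)]$. Say that $Q$ *exposes* $c$ if $a$ is not a legal answer under $\mathcal P_c$. Let $S$ be the set of exposed $c$, and suppose it is nonempty. Then $\sigma^2:=\mathbf E_{\mathcal H}[(Q-a)^2]$ is positive, and each $c\in S$ satisfies

$$p\sigma^2\le\mathrm{Var}_{\mathcal P}[Q]\le a(1-a)\le a_c(1-a_c)+|a_c-a|\le2M(a_c-a)^2 .$$

Average $|a_c-a|$ over $S$, and apply Cauchy–Schwarz and (4). This gives

$$\sigma\sqrt{\frac p{2M}}\le p\sigma\Big(\frac1{|S|^2}\sum_{c,c'\in S}\chi_{I(c,c')}\Big)^{1/2}.$$

So the average in parentheses is at least $1/(2pM)=2\kappa$. On the other hand, each $c$ agrees in more than $s$ places with at most $(k/N)^{s+1}N^k$ tuples $c'$. So the same average is at most $\kappa+\chi_{[k]}(k/N)^{s+1}N^k/|S|$. Therefore

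$$\frac{|S|}{N^k}\le\frac{\chi_{[k]}}\kappa\left(\frac kN\right)^{s+1}. \tag{5}$$

Let the oracle answer with the mean under $\mathcal P$ whenever that is legal. Fix the algorithm's coins and run it on the means under $\mathcal P$. This yields at most $q$ queries and a hypothesis $h$, none of which depends on $c$. Treat $\mathbf 1[h(x)\ne y]$ as one more query. It has $a\ge p/2=4\epsilon$.

If none of these queries exposes $c$, the algorithm outputs $h$ on $\mathcal P_c$. Moreover $h$ then has error $a_c>\epsilon$, because $a_c\le\epsilon$ and $M\ge1/\epsilon$ would give $a\le2\epsilon$. For uniformly random $c$, the success probability is thus at most $q+1$ times the right side of (5). It is also at least $2/3$. ∎

## 4 Weak hypotheses and hard distributions for decision lists

We may assume that $\ell_1,\dots,\ell_k$ involve distinct relevant variables. Let $\ell_{k+1}$ be "true". The *level* of $x$ is the least $i$ for which $\ell_i$ holds.

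**Lemma 5** *Every instance whose target is a decision list is $O(\lambda^\beta)$-tame.*

**Proof:** Let $d=\lceil\log_2(200\lambda)\rceil$, and let $\psi$ indicate that the level exceeds $d$. This event has uniform probability at most $2^{-d}$, so $\mathbf E_{\mathcal D}[\psi]\le\epsilon/12$ by Lemma 2.

Fix $m$ and let $\gamma=\mathrm{gap}(m)$. For $i\le\min\{d,k+1\}$, let $S_i$ be the mass of the points of level at most $i$. Split this mass by label, and let $u_i$ be the larger part. Set $S_0=u_0=u_{-1}=0$. Level $i$ contributes to only one label, so $S_i\le u_i+u_{i-1}$.

Let $X$ and $Y$ be the masses of the points of level less than $i$ with labels $b_i$ and $-b_i$. The rule $(\ell_i,b_i)$ is right on all of level $i$, and it is wrong on mass at most $Y$. Hence level $i$ has mass at most $(\sqrt Y+\gamma)^2$, and

$$u_i\le X+(\sqrt Y+\gamma)^2\le\left(\sqrt{S_{i-1}}+\gamma\right)^2\le\left(\sqrt{u_{i-1}+u_{i-2}}+\gamma\right)^2 .$$

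Put $t_i=\sqrt{u_i/\varphi^i}$. Since $\varphi^{-1}+\varphi^{-2}=1$, we get $t_i\le\max\{t_{i-1},t_{i-2}\}+\gamma\varphi^{-i/2}$. It follows that $t_i\le\gamma\sum_{l\ge1}\varphi^{-l/2}\le4\gamma$, so $S_i\le32\varphi^i\gamma^2$. This proves (3) with $K=32\varphi^d=O(\lambda^\beta)$. ∎

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Lemma 6** *For $k\ge3$ there are a decision list $f_0$ on $k$ variables, a distribution $\mu$ under which it is balanced, and a product distribution $\nu$ such that $\chi_{\{l\}}\le1/F_k$ for all $l$.*

**Proof:** Take $\ell_i$ to be "$z_i=1$" and $b_i=(-1)^i$. Let $w_1=1$ and $w_i=F_{i-1}$ for $i\ge2$. By induction,

$$w_l=w_{l-1}+w_{l-3}+w_{l-5}+\cdots\qquad(l\ge2), \tag{6}$$

where the sum runs over positive indices. For $i\le k$, let $z^{(i)}$ equal $1$ exactly in position $i$ and in positions $i+1,i+3,i+5,\dots$, and give it probability $w_i/(2F_k)$. Give the point $(-1,\dots,-1)$ probability $(w_{k+1}-w_k)/(2F_k)$. By (6), each label has probability $w_{k+1}/(2F_k)=1/2$.

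Let $\nu_l(1)=w_l/F_k\in(0,1)$. The points of the support with $z_l=1$ are $z^{(l)}$ and the oppositely labeled points $z^{(l-1)},z^{(l-3)},\dots$. For $l\ge2$, equation (6) shows that $z_l$ has law $\nu_l$ given either label, so $\chi_{\{l\}}=0$. The variable $z_1$ has law $\nu_1$ given one label and equals $-1$ given the other. So $\chi_{\{1\}}=1/(2(F_k-1))\le1/F_k$. ∎

## 5 Weak hypotheses and hard distributions for linear threshold functions

We use two known results. The first is a special case of the Kolmogorov–Rogozin inequality.

**Fact 5** *(see [20, Chapter 2]) There is a constant $C_0\ge2$ such that for all $w\ne0$ and all $\theta$,*

$$\Pr_{\mathcal U}[|w\cdot x-\theta|\le1]\le C_0\Big(\sum_i\min\{w_i^2,1\}\Big)^{-1/2}.$$

**Fact 6 (Håstad [12])** *For all large $k$ there is a linear threshold function on $\{-1,1\}^k$ for which every integer representation has a weight of magnitude $2^{\Omega(k\log k)}$.*

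(Håstad takes $k$ to be a power of two. Dummy variables give the general case.)

For the upper bound, we express the large weights in terms of a few generators, an idea from Tao and Vu [23]. We then shrink the generators by the vertex argument of [18]. The small weights are left alone, which is why the cost of shrinking does not multiply $k$.

**Lemma 7** *Every instance whose target is a linear threshold function with at most $k$ relevant variables is $K$-tame for some $K=O(k\lambda^2)+2^{O(\log^2\lambda)}$.*

**Proof:** Constant targets are $1$-tame, so assume $f$ is not constant. Write $f=\mathrm{sgn}(L)$, where $L(x)=w\cdot x-\theta$ involves only relevant variables and never vanishes on the cube. Let $\alpha=1/(400\lambda)$, and scale $L$ so that

$$\Pr_{\mathcal U}[|L|<1]\le\alpha\le\Pr_{\mathcal U}[|L|\le1].$$

By Fact 5, $\sum_i\min\{w_i^2,1\}\le A:=C_0^2/\alpha^2=\Theta(\lambda^2)$.

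**Step I: Generators.** Choose a maximal set $J$ of indices such that every nontrivial $\{-1,0,1\}$-combination of the entries of $v=(w_i)_{i\in J}$ has magnitude greater than $1$. Let $d=|J|$. Once the variables outside $J$ are fixed, the $2^d$ values of $L$ are more than $2$ apart. Hence $\alpha\le2^{-d}$, so $d=O(\log\lambda)$.

If $|w_i|>1$, then by maximality we can write $w_i=a_i\cdot v+\rho_i$ with $a_i\in\{-1,0,1\}^d$ and $|\rho_i|\le1$. If $|w_i|\le1$, take $a_i=0$ and $\rho_i=w_i$. Then $\|\rho\|_2^2\le A$, and at most $A$ of the $a_i$ are nonzero.

By Chebyshev's inequality, $\Pr_{\mathcal U}[|\rho\cdot x|>A-1]<\alpha$. So some $x^*$ has both $|L(x^*)|\le1$ and $|\rho\cdot x^*|\le A-1$. We obtain

$$L(x)=v\cdot Y(x)+\rho\cdot x+\theta_0,\qquad Y(x)=\sum_ia_i(x_i-x_i^*).$$

Here $\theta_0=L(x^*)-\rho\cdot x^*$ has magnitude at most $A$, and $Y(x)$ is an integer vector with $\|Y(x)\|_\infty\le2A$.

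**Step II: Shrinking.** For each $Y\in\mathbf Z^d$ with $\|Y\|_\infty\le2A$, impose on $v'\in\mathbf R^d$ the constraint

$$v'\cdot Y=v\cdot Y\quad\text{if }|v\cdot Y|\le3A,\qquad\quad\mathrm{sgn}(v\cdot Y)\;v'\cdot Y\ge3A\quad\text{otherwise.}$$

The resulting polyhedron contains $v$. It contains no line, because the unit vectors are among the $Y$. So it has a vertex $v'$, which solves a nonsingular system of $d$ tight constraints. That system has an integer matrix, and Cramer's rule gives $\|v'\|_\infty\le d!(3A)^d$. (If $d=0$, this step is empty.) Define

$$L'(x)=v'\cdot Y(x)+\rho\cdot x+\theta_0 .$$

The coefficients of $v'\cdot Y(x)+\theta_0$, including the constant term, have total magnitude at most $G=2Ad\cdot d!(3A)^d+A=2^{O(\log^2\lambda)}$. Those of $L'$ therefore have total magnitude at most $B=G+\sqrt{kA}$.

**Step III: The loss of $L'$.** Let $\xi=\max\{0,1-fL'\}$. Suppose $|\rho\cdot x|\le A$. Then either $L'(x)=L(x)$, or the two have the same sign and $|L'(x)|\ge A\ge1$. In both cases $\xi(x)\le\mathbf 1[|L(x)|<1]$.

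By Hoeffding's inequality, the remaining points have uniform probability at most $2e^{-A/2}$. Everywhere we have $\xi\le1+G+|\rho\cdot x|$, and this bound has fourth moment $2^{O(\log^2\lambda)}$. By Cauchy–Schwarz, the remaining points contribute at most $2^{O(\log^2\lambda)}e^{-A/4}$ to each of $\mathbf E_{\mathcal U}[\xi]$ and $\mathbf E_{\mathcal U}[\xi^2]$. This is at most $\alpha$, since $\lambda\ge1/\epsilon_0$ is large. Both moments are thus at most $2\alpha$, and Lemma 2 gives $\mathbf E_{\mathcal D}[\xi]\le\epsilon/12$.

**Step IV: Tameness.** Fix $m$ and let $\gamma=\mathrm{gap}(m)$. Each $h\in\{\pm x_i,\pm1\}$ is a sum of at most two rules with disjoint supports, and each rule has $R-W\le\gamma(\sqrt R+\sqrt W)$. Hence $\int fh\,dm\le2\gamma\sqrt{|m|}$, and

$$|m|-\int\xi\,dm\le\int fL'\,dm\le2B\gamma\sqrt{|m|}\le\frac{|m|}2+2B^2\gamma^2 .$$

This is (3) with $\psi=2\xi$ and $K=4B^2\le8kA+8G^2$. ∎

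The matching hard distribution is a thin slab around the boundary of majority.

**Lemma 8** *Let $k$ be odd, let $f_0$ be majority, and let $\nu=\mathcal U$. There is an admissible $\mu$ under which $f_0$ is balanced, such that $\chi_{[k]}=O(\sqrt k)$ and*

$$\chi_I=O\left(\frac{s}{k\lambda^2}+\frac{s^2}{k^2}\right)\qquad\text{whenever }|I|\le s\le k/100 .$$

**Proof:** By Stirling's formula there is a constant $c_1>0$ with $\Pr_{\mathcal U}[|\sum z_i|\le t]\ge c_1t/\sqrt k$ for $1\le t\le\sqrt k$. Take $t=\max\{1,64\sqrt k/(c_1\lambda)\}$, which is at most $\sqrt k$ because $\lambda$ is large. Let $\mu$ be uniform on $\{z:|\sum z_i|\le t\}$. This set is symmetric, and its uniform measure is at least $\max\{64/\lambda,c_1/\sqrt k\}$. This gives balance, admissibility and the bound on $\chi_{[k]}$.

Let $z$ be uniform on a slice $\sum z_i=\sigma$ with $|\sigma|\le t$, and put $g_a=\mathbf E[z_1\cdots z_a]$. Then $g_0=1$ and $g_1=\sigma/k$. Multiplying $z_1\cdots z_a$ by $\sum z_i$ and taking expectations gives

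$$\sigma g_a=a\,g_{a-1}+(k-a)\,g_{a+1}.$$

Fix an integer $1\le b\le k/2$ and let $\zeta=4\sqrt{b/k}$. We claim that $|g_a|\le\zeta^a$ for $a\le b$. This is clear for $a\le1$. For $1\le a<b$, induction gives

$$|g_{a+1}|\le\frac2k\left(\sqrt k\,\zeta^a+b\,\zeta^{a-1}\right)\le\left(\frac12+\frac18\right)\zeta^{a+1}.$$

In particular $g_b^2\le(16b/k)^b$. Each $\mu^y$ is a mixture of such slices, so its moments obey the same bounds. By Parseval's identity and $\binom sb\le(es/b)^b$,

$$\chi_I\le\frac{st^2}{k^2}+\sum_{b=2}^s\binom sb\left(\frac{16b}k\right)^b\le\frac{st^2}{k^2}+2\left(\frac{16es}k\right)^2 .$$

Since $t^2=O(1+k/\lambda^2)$, the lemma follows. ∎

**Lemma 9** *For all large $k$ there are a linear threshold function $f_0$ on $\{-1,1\}^k$ and a distribution $\mu$ under which it is balanced, such that with $\nu=\mathcal U$ we have $\chi_{\{i\}}\le2^{-\Omega(k\log k)}$ for all $i$.*

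**Proof:** Let $f_1$ be the function of Fact 6 on $k-1$ variables. Let $\gamma>0$ be the minimum, over distributions $\mu_1$, of $\max_{h\in\{\pm z_i,\pm1\}}\mathbf E_{\mu_1}[f_1h]$. By the minimax theorem, some affine form $L$ whose coefficients have total magnitude at most $1$ satisfies $f_1L\ge\gamma$ everywhere. Multiplying $L$ by $k/\gamma$ and rounding its $k$ coefficients gives an integer representation of $f_1$ with weights at most $k/\gamma+1$. Hence $\gamma\le2^{-\Omega(k\log k)}$.

Let $f_0(z)=z_kf_1(z_kz_1,\dots,z_kz_{k-1})$, which is an odd linear threshold function. To sample from $\mu$, draw $z'$ from a minimizing $\mu_1$ and multiply $(z',1)$ by a uniform sign. Then $f_0$ and all the $z_i$ have mean zero, and $|\mathbf E_\mu[f_0z_i]|\le\gamma$. So $\mathbf E_{\mu^y}[z_i]=y\,\mathbf E_\mu[f_0z_i]$, and $\chi_{\{i\}}\le\gamma^2$. ∎

## 6 Putting it all together

**The upper bounds.** Theorems 1(a) and 2(a) follow from Lemma 1 together with Lemmas 5 and 7. Our standing assumptions give $\log(K/\epsilon)\le\mathrm{poly}(n)$, so the logarithmic factor in Lemma 1(ii) is $O(\log n)$.

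**Theorems 1(b) and 4.** Let $k_0=\lfloor\log_2(\lambda/64)\rfloor$. Every distribution on $\{-1,1\}^{k_0}$ is admissible. Apply Lemma 4 with $s=1$ to the examples of Lemmas 6 and 9 on $k_0$ variables. We may take $\kappa=1/F_{k_0}=O(\lambda^{-\beta})$ in the first case and $\kappa=\lambda^{-\Omega(\log\log\lambda)}$ in the second. Both are at most $1/32$ when $\epsilon_0$ is small. The quantities $k_0$, $\kappa$ and $\chi_{[k_0]}$ do not depend on $n$. So $M\le1/(32\epsilon\kappa)$ forces $\Omega(n^2)$ queries, with a constant depending on $\tau$ and $\epsilon$.

**Theorem 2(b).** Decreasing $k$ by one if necessary, assume that it is odd. Apply Lemmas 4 and 8 with $s=2j$ and

$$\kappa=C_1\left(\frac j{k\lambda^2}+\frac{j^2}{k^2}\right)$$

for a suitable constant $C_1\ge1$. If $C$ is large, then $s\le k/100$ and $\kappa\le1/32$. Since $n\ge k^{10}$ is large, we have $N/k\ge n^{0.7}$ and $\kappa/\chi_{[k]}=\Omega(k^{-2.5})=\Omega(n^{-0.25})$. So $M\le1/(32\epsilon\kappa)$ would force $q+1=\Omega(n^{1.4j+0.45})$, contradicting $q\le n^j$. Hence $M>1/(32\epsilon\kappa)$, as claimed.

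**Corollary 3.** Here $K=O(k\lambda^2)$ and $K/\epsilon=O(k^2)$. So the algorithm of Theorem 2(a) makes at most $n^2$ queries, which gives the upper bound. For the lower bound, take $j=\lceil\log q/\log n\rceil\le2k/\lambda^2\le k/C$. Theorem 2(b) gives $M=\Omega(k\lambda^2/(j\epsilon))$, and $\log q\ge(j/2)\log n$.

## 7 Discussion

**A bound in terms of examples.** The threshold of Corollary 3 also appears for statistics of actual samples that have low degree in the sense of [1]. Let $\mathcal P$ and $\mathcal P_c$ be the distributions built from Lemma 8. Any learner yields a test that distinguishes them, by checking its hypothesis on $O(1/\epsilon)$ further examples.

**Proposition 7** *There is a constant $c_0>0$ with the following property. Let $k\ge\lambda^2$ be odd, let $n\ge k^{10}$, and let $T\le c_0k\lambda^2\log n/\epsilon$. Let $Z$ be a statistic of $T$ independent examples that is a sum of functions of at most $\Delta=\lfloor c_0k\log n/(\lambda^2\log(Tk))\rfloor$ examples each. Then for uniform $c$,*

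$$\big|\mathbf E_c\mathbf E_{\mathcal P_c}[Z]-\mathbf E_{\mathcal P}[Z]\big|\le n^{-1/4}\sqrt{\mathrm{Var}_{\mathcal P}[Z]}.$$

**Proof:** Tag each example with the mixture component that produced it. Then $\mathcal P_c$ has density $1+\Gamma_c$ relative to $\mathcal P$, and $\mathbf E_{\mathcal P}[\Gamma_c\Gamma_{c'}]=p\chi_{I(c,c')}$ by (4). Expand the product of the $T$ densities over subsets of the examples. Terms for distinct subsets are orthogonal, and terms for subsets larger than $\Delta$ are orthogonal to $Z$. By Cauchy–Schwarz it suffices to show that

$$\mathbf E_{c,c'}\sum_{l=1}^{\Delta}\binom Tl\big(p\chi_{I(c,c')}\big)^l\le n^{-1/2}.$$

The event $|I(c,c')|=s$ has probability at most $(k/N)^s\le n^{-0.7s}$. If $s=0$, the sum vanishes. If $1\le s\le k/\lambda^2$, Lemma 8 bounds it by $\exp(O(Tps/(k\lambda^2)))\le n^{0.1s}$. If $s>k/\lambda^2$, it is at most $(1+T\chi_{[k]})^\Delta\le(Tk)^\Delta\le n^{0.1s}$. The total is at most $\sum_{s\ge1}n^{-0.6s}\le n^{-1/2}$. ∎

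**More queries help for decision lists.** Theorem 1(b) does not extend to arbitrary polynomial budgets. Following [14], cut the first $d$ levels in Lemma 5 into blocks of $s$ literals. The output of a block, taken to be $0$ if none of its literals holds, is a signed sum of at most $s$ conjunctions of at most $s$ literals. Weight the blocks by decreasing powers of two, ending at $1$. The resulting form has margin at least $1$ on the first $d$ levels and vanishes elsewhere. Its coefficients have total magnitude at most $s2^{\lceil d/s\rceil}$.

With such conjunctions as the conditions of rules, Step IV gives $K=O(s^2\lambda^{2/s})$, and Lemma 1(i) uses $n^{O(s)}K/\epsilon$ queries. So a larger polynomial budget makes the exponent of $\tau$ as small as we like for decision lists. For linear threshold functions in the range of Corollary 3, the exponent stays at $4$.

**What is not settled here.** We have not proved lower bounds against all polynomial-time algorithms. In particular, Theorems 1(b) and 4 count queries and do not bound running time, and outside the SQ model correlated pairs can be found in subquadratic time [24]. For polynomial query budgets we do not determine whether the additive term in Theorem 2(a) can be made polynomial in $\lambda$. Finally, the bound in Theorem 2(b) stops growing at $k^2/\epsilon$, so it leaves open the optimal dependence on $\tau$ when $k<\lambda^2$.
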